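# A Sample Complexity Barrier for Sparse Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sparse ReLU networks cannot be identified at the compressed sensing rate. We consider two-layer networks in dimension $d$ whose $m$ neurons have $k$-sparse ternary weights, so that $s=km$ hidden weights are nonzero. For *every* data matrix with at most $k^{3/2}\log(ed/k)/(200\log k)$ rows, two different networks with eight neurons produce exactly the same labels. Conversely, $O((s+k^{3/2})\log(ed/k))$ Gaussian samples identify all networks of width $m$. For Gaussian data and $2\le m\le\sqrt k$, this is optimal up to a constant, so the worst-case sample complexity is $\Theta(s^{3/2}\log(ed/s))$. We also determine, up to one logarithm, the sample sizes needed for recovery from finite-precision labels and for restricted strong convexity of the convex reformulation.

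## 1 Introduction

Suppose that a dataset is labeled, without noise, by a multilayer perceptron (MLP) with $s$ nonzero hidden weights. How many examples determine every such network? Does it help to choose the inputs? For a sparse linear model, $2s$ generic examples are enough. For a sparse ReLU network, we show that the answer grows like $s^{3/2}\log d$, and that choosing the inputs saves at most a factor of order $\log s$.

Fridovich-Keil & Pilanci (2025) formulated sparse MLP training as a sparse linear inverse problem and analyzed iterative hard thresholding (IHT) for it. For neurons with $k$ nonzero weights in $\{\pm1\}$, their conditions ask for at least order $k^7\log(ed/k)+(sk)^4$ Gaussian samples. The analogy with compressed sensing suggests that a sharper analysis, or a better data distribution, could reduce this to about $s\log d$.

We find that the sample size can be reduced a great deal, but not that far. Write $L=\log(ed/k)$. Our contributions are as follows.

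- **A lower bound for all data.** No data matrix with at most $k^{3/2}L/(200\log k)$ rows identifies all networks with eight neurons, even from exact real labels (Theorem 1).
- **The Gaussian threshold.** Two neurons require $\Omega(k^{3/2}L)$ Gaussian samples, and $O((s+k^{3/2})L)$ suffice at every width (Theorem 2). The two terms add, so the rate $sL$ is attained exactly when the width is at least of order $\sqrt k$.
- **Finite precision.** With $O(\log s)$ bits per label, $(s+k^{3/2})L$ is the right order up to a factor $\log s$. The lower bound holds even for recovering one fixed network with probability $1/2$ (Theorem 3).
- **The cost of convexification.** Restricted strong convexity of the convex sensing matrix at sparsity $s$ needs $\Omega(skL/\log s)$ samples for all data, and $O(skL)$ Gaussian samples suffice (Theorem 4).

## 2 Related work

### 2.1 Sparse and convex neural networks

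Our model is that of Fridovich-Keil & Pilanci (2025). They combine convex reformulations of ReLU networks (Pilanci & Ergen, 2020; Mishkin et al., 2022) with the IHT analysis of Jain et al. (2014). That analysis rests on restricted strong convexity, which makes all sparse signals identifiable from one data matrix. Our lower bounds constrain every argument with this consequence. Chen & Maleki (2026) give recovery guarantees for a single sparse ReLU neuron. The obstruction studied here comes from cancellation among several neurons.

### 2.2 Identifiability from finitely many samples

Sparse vectors are identified by any matrix in which every $2s$ columns are independent (Donoho & Elad, 2003). Analytic models with $P$ parameters are identified by $2P+1$ generic samples (Sontag, 2002; Sarangi et al., 2026; Grohs & Trödler, 2026). For ReLU networks with real weights and biases, no finite sample works for all networks (Xia & Xu, 2025; Sarangi et al., 2026), because one can hide an arbitrarily narrow feature between the data points. Discrete weights exclude such features, and Myrisiotis (2026) constructs polynomial-size separating sets when the parameter values are prescribed and the number of nodes is fixed. We know of no earlier lower bound for discrete two-layer networks that is superlinear in the number of nonzero weights and holds for all data.

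### 2.3 One-bit sensing and hyperplane slicing

The exponent $3/2$ also appears in one-bit sensing of binary vectors. There $O(k^{3/2}\log d)$ Gaussian measurements suffice (see Acharya et al., 2017). Bansal et al. (2022) prove a Gaussian lower bound of order $(k/\log k)^{3/2}$ for $k\le d^{2/3-\epsilon}$, using a second moment argument to find a sparse vector far from every data hyperplane. Aubin et al. (2019) study a dense version of that problem. Our proof of Theorem 2(a) follows this strategy and, for signed vectors, reaches the sharp order for all $d\ge k$.

Theorem 1 needs a different argument, since the data are arbitrary. It combines a form of the fact that a hyperplane slices few edges of the cube (O'Neil, 1971) with the rectangle count of Kővári et al. (1954). For the upper bounds, we borrow from Chen et al. (2021) the idea of studying a network's breakpoints along a random one-dimensional slice.

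## 3 Preliminaries

Throughout, $32\le k\le d$, logarithms are natural, and $c,C$ are positive absolute constants. Let
$$U=\{u\in\{-1,0,1\}^d:\|u\|_0=k\},\qquad L=\log(ed/k).$$
Let $\mathcal F_m$ be the set of functions
$$f(x)=\sum_{i=1}^m v_i\,(u_i^Tx)_+,\qquad u_i\in U,\ v_i\in\mathbb R,$$
and let $\mathcal F_m^\pm$ be the subset with $v_i\in\{-1,0,1\}$. Set $s=km$. The class $\mathcal F_m$ is Assumption 1(a) of Fridovich-Keil & Pilanci (2025). Networks in $\mathcal F_m^\pm$ also satisfy their Assumption 1(b), so our network lower bounds apply under either assumption.

The data matrix $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, and $x(b)$ denotes coordinate $b$ of $x$. We call $X$ *Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. We say that $X$ *identifies* a class if any two distinct functions in the class differ on some row.

A nonempty set $T\subseteq U$ is *admissible* if no two of its elements are parallel. If $T$ is admissible and every $v_u\ne0$, then $\sum_{u\in T}v_u(u^Tx)_+$ has gradient jumps across exactly the hyperplanes $u^\perp$, $u\in T$. Such a function is therefore nonzero and determines these hyperplanes. We work with functions so that parameter symmetries do not count as failures of recovery.

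**Bumps.** Fix disjoint blocks $I_1,\dots,I_{k-1}\subseteq\{2,\dots,d\}$ of size $\lfloor d/k\rfloor$. Each block contains $q=2\lfloor d/k\rfloor$ signed coordinate vectors. Since $L\le1+\log q$ and $q\ge2$, we have $\log q\ge0.4L$. Let $V$ consist of the sums of $e_1$ and one signed coordinate vector from each block. Then $V$ is admissible and $|V|=q^{k-1}$.

Choose coordinates $b,b'$ in two different blocks. Let $a$ be the sum of $e_1$ and one signed coordinate vector from each remaining block. The associated *bump* is the network
$$g_a(x)=\sum_{\epsilon,\epsilon'\in\{\pm1\}}\epsilon\epsilon'\,\big(a^Tx+\epsilon x(b)+\epsilon'x(b')\big)_+ .\tag{1}$$
Its four neurons lie in $V$ and determine $a$ and $\{b,b'\}$, so different choices give different functions.

Let $R=|x(b)|+|x(b')|$. As a function of $a^Tx$, the expression (1) vanishes outside $(-R,R)$. That interval splits into at most three subintervals on which (1) is affine. We say that $x$ *cuts* the bump if $|a^Tx|<R$.

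**The convex formulation.** Let $U^+$ consist of the vectors in $U$ whose first nonzero entry is $1$. With $D_u=\operatorname{diag}(\mathbb I\{Xu\ge0\})$, the sensing matrix is
$$A=\big[\,D_uX\,\big]_{u\in U^+}.$$
We keep one generator from each antipodal pair for a reason. For Gaussian data, $D_u+D_{-u}=I$ almost surely, so keeping two full pairs makes four columns dependent for every $n$. In particular, Lemma 1 of Fridovich-Keil & Pilanci (2025) cannot hold for the full enumeration. None of our proofs uses that lemma.

## 4 Theoretical results

The lower bound starts from the observation that a single input, however it is chosen, sees few bumps.

**Lemma 1 (Few bumps are cut).** *Every $x\in\mathbb R^d$ cuts at most a fraction $9/\sqrt k$ of the bumps.*

A data matrix may still cut every bump. However, a typical bump is cut by only $O(n/\sqrt k)$ rows, so many bumps are cut in the same way. Among these we find four whose alternating sum cancels exactly.

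**Theorem 1 (Lower bound for all data).** *If*
$$n\le\frac{k^{3/2}L}{200\log k},$$
*then for every $X\in\mathbb R^{n\times d}$ there are two distinct functions in $\mathcal F_8^\pm$, with all output weights equal to $1$, that agree on every row of $X$.*

**Remark 1 (Consequences).** Let $G\in\mathcal F_{16}^\pm$ be the difference of the two networks.

- Taking $k=d$, networks with eight dense $\pm1$ neurons need $\Omega(d^{3/2}/\log d)$ exact labels, although $8d$ bits describe them.
- The bound holds for deterministic adaptive queries to $\mathcal F_{16}^\pm$. Let $X$ be the queries made when every answer is zero. The algorithm then behaves identically on $0$ and on $G$.
- The neurons of $G$ lie in $V\subseteq U^+$, so $G$ gives a null vector of $A$ with $16k$ nonzero entries. Adding it to any planted $s$-sparse vector, with $s\ge k$, gives a wrong solution with zero loss and sparsity at most $17s$. This is a fixed point of IHT at the inflated sparsity $\tilde s\ge32s$ used by Fridovich-Keil & Pilanci (2025).

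We turn to upper bounds. A nonzero network can be supported on a set of Gaussian measure about $1/\sqrt k$. A union bound over all choices of neurons would therefore cost $s\sqrt k\,L$ samples. We avoid this loss by showing that small support forces the neurons to cluster, and that clustered sets are rare.

For nonparallel $u,u'\in U$, let $t(u,u')=k-|u^Tu'|\in\{1,\dots,k\}$. For admissible $T$, let $N_\tau(T)$ be the number of components of the graph on $T$ that joins $u,u'$ when $t(u,u')<\tau$. Define
$$\mu(T)=\frac1{64}\sup_{0<\tau\le k}\frac{N_\tau(T)}{\sqrt k+|T|\sqrt{k/\tau}}\ \ge\ \frac1{128\sqrt k}.\tag{2}$$
The inequality follows by taking $\tau=1$.

**Lemma 2 (Support of a gated network).** *Let $T$ be admissible and let $F(x)=\sum_{u\in T}\mathbb I\{u^Tx\ge0\}\,w_u^Tx$ with every $w_u\neq0$. Then $\mathbb P(F(x)\ne0)\ge\mu(T)$ for $x\sim\mathcal N(0,I_d)$.*

**Lemma 3 (Clustered sets are rare).** *If $r\ge1$ and $n\ge C(rk+k^{3/2})L$, then*
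$$\sum_{T\text{ admissible},\ |T|\le r}\exp\big(3r\sqrt k\,L-n\mu(T)/2\big)\le\tfrac12e^{-cn/\sqrt k}.$$

**Theorem 2 (The Gaussian threshold).** *Let $X$ be Gaussian.*

*(a) The probability that $X$ identifies $\mathcal F_2^\pm$ is at most $Cn/(k^{3/2}L)$.*

*(b) If $n\ge C(s+k^{3/2})L$, then $X$ identifies $\mathcal F_m$ with probability at least $1-e^{-cn/\sqrt k}$.*

**Remark 2 (Sample complexity).** For $2\le m\le\sqrt k$, the Gaussian sample complexity is $\Theta(k^{3/2}L)$. For a budget $64\le s\le d$, the worst case over $km\le s$ is $\Theta(s^{3/2}\log(ed/s))$, and two neurons attain it. Indeed, $k^{3/2}\log(ed/k)$ increases with $k$, and $sL\le s\log(ed/s)+s\log s$. Part (b) needs no assumption on the size of the output weights or on linear independence of the neurons.

So far, one data matrix had to serve all networks. With finite precision, the barrier persists without this requirement. A *$B$-bit scheme* consists of a data matrix, maps $Q_j:\mathbb R\to\{0,\dots,2^B-1\}$, and a decoder that sees the values $Q_j(f(x_j))$. All three may be random, independently of $f$.

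**Theorem 3 (Finite-precision labels).**

*(a) Let $4\le m\le2^{k/2}$. If a $B$-bit scheme recovers each fixed $f\in\mathcal F_m^\pm$ with probability at least $1/2$, then*
$$n\ge\frac{c\,(s+k^{3/2})L}{B+\log k}.$$

*(b) If $n\ge C(s+k^{3/2})L$, there is a scheme with Gaussian data and $B=O(\log s)$ that recovers all of $\mathcal F_m^\pm$ simultaneously with probability at least $1-e^{-cn/\sqrt k}$.*

Finally, $A$ has a positive restricted strong convexity constant at level $s$ exactly when every $s$ of its columns are linearly independent. Normalizing the columns does not affect this property.

**Theorem 4 (Restricted strong convexity).** *Let $s$ be any integer with $k\le s\le2^{k/2}$.*

*(a) If $n\le c\,skL/\log s$, then for every $X$ some $s$ columns of $A$ are dependent.*

*(b) If $n\ge C\,skL$ and $X$ is Gaussian, then every $s$ columns of $A$ are independent with probability at least $1-e^{-cn/\sqrt k}$.*

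The appendices contain complete proofs.

## 5 Discussion

For a constant number of neurons, at least eight, our results separate three sample sizes. Up to logarithms, sparse linear recovery takes $s$ samples, identifying the ReLU network takes $s^{3/2}$, and restricted strong convexity of its convex reformulation takes $s^2$. Gaussian data attain each exponent, and no choice of data improves it. A sample-optimal algorithm in this regime therefore cannot be justified by restricted strong convexity of $A$.

**Limitations and future work.** Our upper bounds are information-theoretic. They do not give an efficient decoder, and Theorem 4(b) does not bound the condition number. Our lower bounds concern exact recovery, and the networks that are confused may be close in prediction error. A factor $\log k$ remains between Theorems 1 and 2. For $m\gg\sqrt k$, we prove that the term $sL$ is nearly necessary only for finite-precision labels, and exact labels might allow fewer samples.

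## References

- J. Acharya, A. Bhattacharyya, P. Kamath. Improved bounds for universal one-bit compressive sensing. arXiv:1705.00763, 2017.
- B. Aubin, W. Perkins, L. Zdeborová. Storage capacity in symmetric binary perceptrons. *J. Phys. A* 52, 2019.
- S. Bansal, A. Bhattacharyya, A. Chaturvedi, J. Scarlett. Universal 1-bit compressive sensing for bounded dynamic range signals. arXiv:2202.10611, 2022.
- J. Chen, A. Maleki. Instance optimal sparse recovery from nonlinear observations: a unified framework. arXiv:2609.02120, 2026.
- S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
- D. Donoho, M. Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *PNAS* 100, 2003.
- P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51, 1945.
- P. Erdős, A. Rényi. On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8, 1963.
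- S. Fridovich-Keil, M. Pilanci. A recovery guarantee for sparse neural networks. arXiv:2509.20323, 2025.
- P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
- P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.
- T. Kővári, V. T. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 1954.
- A. Mishkin, A. Sahiner, M. Pilanci. Fast convex optimization for two-layer ReLU networks. *ICML*, 2022.
- D. Myrisiotis. The complexity of ReLU network synthesis from a parameter multiset. arXiv:2611.04074, 2026.
- P. E. O'Neil. Hyperplane cuts of an $n$-cube. *Discrete Math.* 1, 1971.
- M. Pilanci, T. Ergen. Neural networks are convex regularizers. *ICML*, 2020.
- S. Sarangi, Y. Sverdlov, A. Dayan, H. Maron, N. Dym. Finite probes suffice: identifiability and universality for weight-space learning. arXiv:2609.33901, 2026.
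- E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.
- Y. Xia, Z. Xu. Finite samples for shallow neural networks. arXiv:2503.12744, 2025.

# Appendices

We use the following count several times. Over an alphabet of $M+1$ letters, the number of words of length $n$ within Hamming distance $\ell$ of a fixed word is
$$\sum_{i\le\ell}\binom niM^i\le\theta^{-\ell}(1+M\theta)^n\le\theta^{-\ell}e^{M\theta n}\qquad(0<\theta\le1).\tag{3}$$

## A Proof of Lemma 1

We use the inequality of Erdős (1945). If $z_1,\dots,z_N\ge z>0$ and the $\epsilon_i$ are independent uniform signs, then $\sum_i\epsilon_iz_i$ lies in a given half-open interval of length $2z$ with probability at most
$$2^{-N}\binom N{\lfloor N/2\rfloor}\le\frac1{\sqrt{N+1}}.$$

Generate a uniform bump by independently choosing one coordinate from each block, a pair of blocks to supply $b,b'$, and the signs. Condition on the coordinates. Order the blocks so that the absolute values of $x$ at these coordinates satisfy $z_1\ge\dots\ge z_{k-1}$.

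Let $i$ be the smaller index in the chosen pair. Each value of $i$ has probability at most $2/(k-1)$, and $R\le2z_i$. If $z_i=0$, the bump is not cut. Otherwise, condition on the pair and on the signs in blocks after $i$. A cut requires a random signed sum of $z_1,\dots,z_{i-1}$ to lie in a fixed open interval of length at most $4z_i$. This has probability at most $2/\sqrt i$. The probability of a cut is therefore at most
$$\frac2{k-1}\sum_{i=1}^{k-1}\frac2{\sqrt i}\le\frac8{\sqrt{k-1}}\le\frac9{\sqrt k}.\qquad\blacksquare$$

## B Proof of Theorem 1

*Coloring the bumps.* By Lemma 1 and averaging, we can fix $b,b'$ so that, for uniform $a$, the expected number of rows cutting $g_a$ is at most $9n/\sqrt k$. By Markov's inequality, at least half of these bumps are cut by at most $\ell=18n/\sqrt k$ rows.

With $b,b'$ fixed, we have $g_a(x_j)=\phi_j(a^Tx_j)$, where $\phi_j$ does not depend on $a$. It vanishes outside $(-R_j,R_j)$, where $R_j=|x_j(b)|+|x_j(b')|$. Partition that interval into at most three subintervals on which $\phi_j$ is affine.

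Give $a$ a color in $\{0,1,2,3\}^n$. Its $j$th letter is $0$ if $x_j$ does not cut $g_a$. Otherwise it is the index of the subinterval containing $a^Tx_j$. By (3) with $\theta=k^{-1/2}$, the number of colors with at most $\ell$ nonzero letters is at most
$$\exp\Big(\frac{(9\log k+3)n}{\sqrt k}\Big)\le\exp\Big(\frac{10n\log k}{\sqrt k}\Big)\le e^{kL/20}.$$

*Finding a rectangle.* Write $a=e_1+p+p'$, where $p$ uses $\lfloor(k-3)/2\rfloor$ of the $k-3$ remaining blocks and $p'$ uses the others. There are $N\ge q^{(k-4)/2}$ choices of $p$ and $N'\ge N$ choices of $p'$. Since $k\ge32$ and $q\geq 2$,
$$\sqrt N/4\ge q^{(k-12)/4}>q^{k/8}\ge e^{kL/20}.$$
Hence some color is shared by more than a fraction $2/\sqrt N$ of the pairs $(p,p')$.

View these pairs as the edges of a bipartite graph. If the graph had no four-cycle, any two vertices $p$ would have at most one common neighbor, so
$$\sum_{p'}(\deg p'-1)_+^2\le\sum_{p'}\deg p'\,(\deg p'-1)\le N^2.$$
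By Cauchy–Schwarz, it would have at most $N'+N\sqrt{N'}\le2NN'/\sqrt N$ edges, a contradiction. So there are $p_1\ne p_2$ and $p_1'\ne p_2'$ for which the four vectors $a_{il}=e_1+p_i+p_l'$ have the same color.

*Cancellation.* Set
$$G=g_{a_{11}}-g_{a_{12}}-g_{a_{21}}+g_{a_{22}}.$$
For each $j$, the function $\phi_j$ agrees with a single affine function, possibly zero, at the four points $a_{il}^Tx_j$. Since $a_{11}-a_{12}-a_{21}+a_{22}=0$, it follows that $G(x_j)=0$.

The sixteen vectors $a_{il}\pm e_b\pm e_{b'}$ are distinct elements of $V$, so $G\neq0$. Eight have coefficient $1$ and eight have coefficient $-1$. These two groups are the required networks. $\blacksquare$

## C Proof of Lemma 2

Let $\xi,\xi'$ be independent standard Gaussian vectors, and put $x(\varphi)=\xi\cos\varphi+\xi'\sin\varphi$. Each $x(\varphi)$ is standard Gaussian, so
$$\mathbb P(F(x)\ne0)=\frac1{2\pi}\,\mathbb E\,\big|\{\varphi\in[0,2\pi):F(x(\varphi))\ne0\}\big|.$$
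Almost surely, each $u^Tx(\varphi)$ has exactly two zeros on the circle, and they are antipodal. Let $\Delta_{uu'}$ be the least arc distance between a zero of $u$ and a zero of $u'$.

*Zeros are rarely close.* Let $\theta$ be the angle between $u$ and $u'$, so that $\sin^2\theta\ge t(u,u')/k$. Write
$$(u^T\xi,u^T\xi')=\sqrt k\,z,\qquad(u'^T\xi,u'^T\xi')=\sqrt k\,(z\cos\theta+z'\sin\theta),$$
with $z,z'$ independent standard Gaussians in $\mathbb R^2$. Then $\Delta_{uu'}$ is the angle between the lines spanned by these two vectors. In an orthonormal frame whose first axis points along $z$,
$$\tan\Delta_{uu'}=\frac{|z_2'|\sin\theta}{|Y|},\qquad Y=\|z\|_2\cos\theta+z_1'\sin\theta.$$
Here $z_2'$ is standard normal and independent of $Y$, and $\mathbb EY^2\le2$. For $0<\eta\le1/4$, this gives
$$\mathbb P(\Delta_{uu'}\le\eta)\le\sqrt{\frac2\pi}\,\frac{\sqrt2\tan\eta}{\sin\theta}\le2\eta\sqrt{\frac k{t(u,u')}}.\tag{4}$$

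*Isolated zeros create support.* Define
$$S_u=\sqrt k+\sum_{u'\in T\setminus\{u\}}\sqrt{k/t(u,u')},\qquad\eta_u=\frac1{4S_u}.$$
Call $u$ *isolated* if $\Delta_{uu'}>\eta_u$ for all $u'\in T\setminus\{u\}$. By (4), each $u$ is isolated with probability at least $1/2$. The open arcs of radius $\eta_u/2$ around the zeros of isolated vectors $u$ are pairwise disjoint.

On the two halves of such an arc, $F(x(\varphi))$ is given by two linear combinations of $\cos\varphi$ and $\sin\varphi$. Their difference is $\pm w_u^Tx(\varphi)$, which almost surely is not identically zero. Thus $F$ is nonzero almost everywhere on at least one half. Counting both zeros, an isolated $u$ contributes length at least $\eta_u$. Therefore
$$\mathbb P(F(x)\ne0)\ge\frac1{4\pi}\sum_{u\in T}\eta_u\ge\frac1{64}\sum_{u\in T}\frac1{S_u}.$$

*Summing over components.* Fix $\tau$ and let $\Gamma$ be one of the $N_\tau(T)$ components. For $u\in\Gamma$,
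$$S_u\le|\Gamma|\sqrt k+|T|\sqrt{k/\tau}\le|\Gamma|\big(\sqrt k+|T|\sqrt{k/\tau}\big).$$
So each component contributes at least $1/(\sqrt k+|T|\sqrt{k/\tau})$ to $\sum_u1/S_u$. Taking the supremum over $\tau$ proves the lemma. $\blacksquare$

## D Proof of Lemma 3

Let $\psi(t)=t\log(ed/t)$. For each admissible $T$, fix a rooted minimum spanning tree with edge lengths $t_e=t(u,u')$, and define
$$K(T)=2\psi(k)+5\sum_e\psi(t_e).$$

*Counting trees.* Fix $u$. If $t(u,u')=t$, then one of $\pm u'$ has squared distance $2t$ from $u$, so it differs from $u$ in at most $2t$ coordinates. By (3) with length $d$, $M=2$ and $\theta=t/d$, there are at most $2e^{2\psi(t)}$ such $u'$. Since $\psi(t)\ge t$,
$$\sum_{u'\ne\pm u}e^{-5\psi(t(u,u'))}\le2\sum_{t\ge1}e^{-3t}<\frac18.$$
There are at most $4^i$ shapes of rooted trees with $i$ edges, and $|U|\le(2ed/k)^k\le e^{2\psi(k)}$ labels for the root. Summing over the other labels from the leaves upward gives
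$$\sum_Te^{-K(T)}\le\sum_{i\ge0}4^i8^{-i}=2.\tag{5}$$

*Comparing $K$ with $\mu$.* Deleting the edges of length at least $\tau$ from a minimum spanning tree leaves exactly the components counted by $N_\tau(T)$. Hence there are $N_\tau(T)-1$ such edges.

Let $\tau_i=k2^{-i}$ for $i\ge0$. An edge with $\tau_i\le t_e<2\tau_i$ has $\psi(t_e)\le2\psi(\tau_i)$, and $\psi(\tau_i)\le(1+i)2^{-i}kL$. For $|T|\le r$, the definition (2) gives
$$K(T)\le10\sum_{i\ge0}N_{\tau_i}(T)\,\psi(\tau_i)\le640\,\mu(T)\,kL\sum_{i\ge0}(1+i)\big(2^{-i}\sqrt k+2^{-i/2}r\big).$$
The series converges, so $K(T)\le C_0\,\mu(T)(k^{3/2}+rk)L$ for an absolute constant $C_0$.

*Conclusion.* If $C$ is large enough, then
$$\frac{n\mu(T)}6\ge K(T)\qquad\text{and}\qquad\frac{n\mu(T)}6\ge\frac n{768\sqrt k}\ge3r\sqrt k\,L+2.$$
Split $n\mu(T)/2$ into three equal parts. Each summand in the lemma is then at most $\exp(-K(T)-2-n/(768\sqrt k))$, and (5) finishes the proof. $\blacksquare$

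## E Proof of Theorem 2

### E.1 Part (a): lower bound

Put $\kappa=k-2$. In this proof we take $b=1$, fix $b'\in I_{k-1}$, and let $a$ be a sum of one uniform signed coordinate vector from each of $I_1,\dots,I_\kappa$. The vectors $a\pm e_b\pm e_{b'}$ form an admissible set, so (1) is a nonzero difference of two members of $\mathcal F_2^\pm$. It suffices to find $a$ with
$$|a^Tx_j|\ge R_j:=|x_j(b)|+|x_j(b')|\quad\text{for all }j.$$

*Second moment.* Condition on columns $b$ and $b'$ of $X$. With $Z$ standard normal, define
$$h_j=\mathbb P(|Z|\ge R_j/\sqrt\kappa),\qquad\Lambda=\sum_j\frac{1-h_j}{h_j},\qquad W=\mathbb E_a\prod_j\frac{\mathbb I\{|a^Tx_j|\ge R_j\}}{h_j}.$$
Then $\mathbb EW=1$, and a suitable $a$ exists whenever $W>0$.

For two vectors $a,a'$, the Gaussians $a^Tx_j$ and $a'^Tx_j$ have correlation $\rho=a^Ta'/\kappa$. The indicator above is an even function, so its Hermite expansion has only even degrees. Normalized Hermite polynomials of degree $i$ have correlation $\rho^i$, and different degrees are uncorrelated. The covariance of the two indicators is therefore at most $\rho^2h_j(1-h_j)$. Independence of the rows gives
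$$\mathbb EW^2\le\mathbb E_{a,a'}\prod_j\Big(1+\rho^2\,\frac{1-h_j}{h_j}\Big)\le\mathbb E_{a,a'}\,e^{\Lambda\rho^2},$$
where $a,a'$ are independent.

*The overlap.* Let $\Lambda_0=\kappa\log q/16$. We claim that $\mathbb Ee^{\Lambda_0\rho^2}\le3$. Let $J\sim\operatorname{Bin}(\kappa,2/q)$ count the blocks in which $a$ and $a'$ use the same coordinate. Given $J$, the variable $S=\kappa\rho$ is a sum of $J$ independent signs.

If $J=0$, then $\rho=0$. If $0<J\le4\kappa/\log q$, then $\Lambda_0\rho^2\le S^2/(4J)$, and
$$\mathbb E\big[e^{S^2/(4J)}\mid J\big]=\mathbb E\big[e^{SZ/\sqrt{2J}}\mid J\big]\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
If $J=i>4\kappa/\log q$, then $\rho^2\le i/\kappa$ gives $e^{\Lambda_0\rho^2}\le q^{i/16}$. Moreover,
$$\mathbb P(J=i)\le\Big(\frac{2e\kappa}{iq}\Big)^i\le\Big(\frac{e\log q}{2q}\Big)^i.$$
Since $q^{-15/16}\log q\le16/(15e)$, these values of $J$ contribute at most $\sum_{i\ge1}(8/15)^i=8/7$. This proves the claim.

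*Conclusion.* By convexity of $\Lambda\mapsto\mathbb Ee^{\Lambda\rho^2}$, we have $\operatorname{Var}W\le2\Lambda/\Lambda_0$ whenever $\Lambda\le\Lambda_0$. Chebyshev's inequality gives $\mathbb P(W=0)\le2\Lambda/\Lambda_0$, and this bound is trivial when $\Lambda>\Lambda_0$.

It remains to average over the two columns. For $t\ge0$, we have $\mathbb P(|Z|<t)\le t$ and $\mathbb P(|Z|\ge t)\ge e^{-t^2}/\sqrt2$. The latter follows by integrating $e^{-(t+z)^2/2}\ge e^{-t^2-z^2}$ over $z\ge0$. Since $R_1^2\le2x_1(b)^2+2x_1(b')^2$ and $\kappa\ge8$,
$$\mathbb E\Lambda\le n\sqrt{2/\kappa}\;\mathbb E\big[R_1e^{R_1^2/8}\big]\le Cn/\sqrt k.$$
As $\Lambda_0\ge ckL$, part (a) follows. $\blacksquare$

### E.2 Part (b): upper bound

We need a normal form and a standard dimension argument.

**Lemma 4.** *A nonzero $F\in\mathcal F_r$ is either nonzero almost everywhere or equal to $\sum_{u\in T}v_u(u^Tx)_+$, with $T$ admissible, $|T|\le r$ and all $v_u\ne0$. If $F\in\mathcal F_r^\pm$, the $v_u$ in the second case are integers with $\sum_u|v_u|\le r$.*

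*Proof.* The function $F$ is linear on each open cell of the arrangement formed by its neurons' hyperplanes. If it vanishes on a set of positive measure, it vanishes on some cell. For each hyperplane, choose the normal $u\in U$ for which $u^Tx<0$ on that cell. Using $(-z)_+=z_+-z$, write
$$F(x)=\sum_uv_u(u^Tx)_++w^Tx,$$
where $v_u$ is the total output weight on $\pm u$. Both $F$ and the sum vanish on the cell, so $w=0$. Discard the terms with $v_u=0$. $\blacksquare$

**Lemma 5.** *Let $\mathcal W$ be a space of measurable functions of dimension at most $r$, let $0<\mu\le1$, and let $X$ be Gaussian. The probability that some $F\in\mathcal W$ with $\mathbb P(F(x)\neq0)\ge\mu$ vanishes on all rows is at most*
$$\mathbb P(\operatorname{Bin}(n,\mu)<r)\le e^{r-n\mu/2}.$$

*Proof.* Let $\mathcal W_j$ be the subspace vanishing on $x_1,\dots,x_j$. Call step $j$ a success if $\dim\mathcal W_j<\dim\mathcal W_{j-1}$, or if $\mathcal W_{j-1}$ contains no function with $\mathbb P(F(x)\neq0)\ge\mu$. Given the past, each step succeeds with probability at least $\mu$.

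If $\mathcal W_n$ contains such a function, then every success lowered the dimension, so there were fewer than $r$ successes. This proves the first bound. The second follows from $\mathbb Ee^{-\operatorname{Bin}(n,\mu)}\le e^{-(1-1/e)n\mu}$ and Markov's inequality. $\blacksquare$

Let $r=2m$. We must show that no nonzero $F\in\mathcal F_r$ vanishes on all rows. The class $\mathcal F_r$ is a finite union of spaces of dimension at most $r\le n$. By Lemma 5 with $\mu=1$, almost surely no function in the first case of Lemma 4 vanishes on all rows.

For the second case, fix $T$ and apply Lemmas 2 and 5 to the span of its neurons. The failure probability for this $T$ is at most $e^{r-n\mu(T)/2}$. Lemma 3 bounds the sum over $T$ by $e^{-cn/\sqrt k}$. $\blacksquare$

## F Proof of Theorem 3

**Part (a).** For any distribution of $f$, we can fix the scheme's randomness so that its success probability over $f$ is at least $1/2$. Each possible sequence of observations is then decoded to at most one function. We use two distributions.

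First, let $f$ be the sum of the neurons in a uniform $m$-subset of $V$. There are
$$\binom{q^{k-1}}m\ge\big(q^{k-1}/m\big)^m\ge q^{m(k/2-1)}$$
such functions, and at most $2^{Bn}$ observation sequences. Hence $Bn\ge csL$.

Second, let $f$ be a uniform bump. There are at least $q^{k-3}$ bumps. By Lemma 1, at least three quarters of them are cut by at most $\ell=36n/\sqrt k$ rows. So at least a quarter have this property and are also decoded correctly. Their observations differ from those of the zero function in at most $\ell$ places. By (3) with $\theta=2^{-B}/\sqrt k$,
$$\tfrac14q^{k-3}\le\big(2^B\sqrt k\big)^{\ell}e^{n/\sqrt k}.$$
Taking logarithms gives $n(B+\log k)\ge ck^{3/2}L$. Together, the two bounds prove part (a).

**Part (b).** Let $\sigma=1/(768s^3)$, and let $B$ be the least integer with $2^B>\sigma^{-2}+1$. Use
$$Q_j(y)=\lfloor y/\sigma\rfloor\bmod2^B.$$
This map separates $y$ and $y'$ whenever $\sigma\le|y-y'|\le1/\sigma$. With $r=2m$, it therefore suffices that every nonzero $F\in\mathcal F_r^\pm$ have a row with $\sigma\le|F(x_j)|\le1/\sigma$.

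Such an $F$ depends on at most $2s$ coordinates, and on each cell it is a linear form with integer coefficients. At almost every point where $F\ne0$, some partial derivative thus has absolute value at least $1$.

On a line parallel to $e_i$, the function has at most $r+1\le s$ affine pieces. The subset of that line where $|\partial_iF|\ge1$ and $|F|<\sigma$ has length at most $2\sigma s$, and hence Gaussian measure at most $\sigma s$. Summing over coordinates gives $\mathbb P(0<|F|<\sigma)\le2s^2\sigma$. Also $\mathbb EF^2\le r^2k\le s^2$, so $\mathbb P(|F|>1/\sigma)\le s^2\sigma^2$. Therefore
$$\mathbb P(\sigma\le|F|\le1/\sigma)\ge\mathbb P(F\ne0)-\frac1{256\sqrt k}.$$

In the first case of Lemma 4, this probability is at least $1/2$, and there are at most $(2|U|+1)^r\le e^{6sL}$ functions. In the second case it is at least $\mu(T)/2$, by Lemma 2 and (2), and each $T$ carries at most $2^r\binom{2r}r\le8^r$ coefficient vectors. By Lemma 3, the total failure probability is at most
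$$e^{6sL-n/2}+\sum_T8^re^{-n\mu(T)/2}\le e^{-cn/\sqrt k}.\qquad\blacksquare$$

## G Proof of Theorem 4

**Part (a).** We use the counting argument from coin weighing (Erdős & Rényi, 1963). Let $r=\lfloor s/2\rfloor$. The set $V\subseteq U^+$ has at least $q^{r(k/2-1)}$ subsets of size $r$. The activation patterns of each subset sum to a vector in $\{0,\dots,r\}^n$, which has at most $s^n$ possible values.

If $n\le c\,skL/\log s$, two different subsets $T,T'$ must therefore satisfy
$$\sum_{u\in T}D_u=\sum_{u\in T'}D_u.$$
Cancel the common terms and multiply by the first column of $X$. This gives a nontrivial linear relation among at most $s$ columns of $A$.

**Part (b).** Let $w$ be nonzero and $s$-sparse, and let $T\subseteq U^+$ index its nonzero blocks $w_u$. Then $T$ is admissible, $|T|\le s$, and $Aw=(F(x_j))_{j\le n}$ for the function $F$ of Lemma 2.

For fixed $T$, the support of $w$ lies in one of at most $\binom{sd}s\le(ed)^s$ sets of at most $s$ columns. By Lemmas 2 and 5, the probability that $A$ has a nonzero $s$-sparse null vector is at most
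$$\sum_{|T|\le s}(ed)^s\,e^{s-n\mu(T)/2}.$$
We have $\log(e^2d)=1+L+\log k\le3\sqrt k\,L$ and $sk+k^{3/2}\le2sk$. Lemma 3 with $r=s$ therefore bounds this sum by $e^{-cn/\sqrt k}$. $\blacksquare$
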